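# Finite-sample risk of fully Bayesian smoothing splines and intrinsic autoregressions

Claude

*Autonomous unpublished manuscript*

## Summary

Fully Bayesian smoothers combine a partially informative normal prior with noninformative priors on two variance components. We study the mean squared error of the posterior mean at an arbitrary fixed regression function, under normal errors. With the error variance known and a power prior on the other component, we obtain an exact risk identity and an oracle inequality with leading constant one, for every design and precision matrix giving a proper posterior. Prior densities that are unbounded at zero add a logarithmic term. With both variances unknown and power priors integrable at zero, the bound holds up to a constant, provided that it is at most of the order of the sample size and that the eigenvalues are not nearly all equal. Univariate smoothing splines meet the eigenvalue condition on every design, even without replication. We also prove a converse for arbitrary priors on the smoothing parameter, the error variance being known or having an independent prior of inverse gamma type. If the eigenvalues grow polynomially, no such prior attains the optimal rate at two different smoothness levels at or above the order of the penalty.

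*Some key words:* Adaptation; Hierarchical Bayes; Intrinsic autoregression; Noninformative prior; Oracle inequality; Spline smoothing; Variance component.

## 1. Introduction

A smoothing spline is a posterior mean under an improper Gaussian prior (Wahba, 1978), and so is a spatial smoother based on an intrinsic autoregression (Besag & Kooperberg, 1995). Speckman & Sun (2003) placed both in the class of partially informative normal priors and determined which priors of inverse gamma type on the variance components give a proper posterior. Propriety shows that the fully Bayesian estimator can be computed, but says nothing of its accuracy. On that question they reported, from experience and simulation, that the choice among improper priors matters little and that a constant prior on the two standard deviations works well. This paper gives finite-sample bounds for the error of these estimators, and shows how little another prior could gain.

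The existing theory is asymptotic. Wahba (1985) found that marginal likelihood undersmooths very smooth functions, and Szabó et al. (2013) and Serra & Krivobokova (2017) obtained rates for empirical Bayes scaling. For hierarchical priors, posterior contraction has been established by Sniekers & van der Vaart (2015), Rousseau & Szabó (2017), Kirichenko & van Zanten (2017) and Bach & Klein (2026). The closest of these is the first, which relates the contraction rate to a deterministic version of the marginal likelihood. Such results describe the whole posterior, but they require regular eigenvalues or designs and conditions on the hyperprior, and their constants are unspecified. Finite-sample oracle inequalities are known for selection by unbiased risk estimation (Kneip, 1994) and for exponential weighting of risk estimates (Leung & Barron, 2006; Dalalyan & Salmon, 2012). The weights in those methods are not the posterior distribution of the smoothing parameter.

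In § 2 we put the model in canonical form and prove two facts about spline eigenvalues that hold for all designs. The upper bounds are in § 3. For known error variance, Theorem 1 bounds the risk by the best compromise between penalised approximation error and an effective dimension. Its constants are explicit, and its only condition is propriety. Theorem 2 treats unknown error variance, with an unspecified constant and a weak condition on the eigenvalues. It applies to the univariate spline with constant prior on the standard deviations, whatever the design. In § 4 we allow any prior on the smoothing parameter, with the error variance known or independently of inverse gamma type. For polynomially growing eigenvalues, we show that Wahba's phenomenon cannot be removed: over Sobolev balls of a given radius, with smoothness between the order of the penalty and twice that order, every such estimator is matched up to a constant by a spline with nonrandom smoothing parameter.

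## 2. Partially informative normal priors in canonical form

### 2.1. Model and notation

Suppose that
$$y_{ij}=z_i+\epsilon_{ij}\qquad(i=1,\dots,n;\ j=1,\dots,r_i),$$
with independent $N(0,\delta_0)$ errors and $r_i\ge1$. Put $N=\sum r_i$ and $W=\operatorname{diag}(r_i)$, let $\bar y$ be the vector of means, and write $\|z\|_W^2=z'Wz$. Let $A$ be nonnegative definite with rank $k=n-p$. The partially informative normal prior has density proportional to $\delta_1^{-k/2}\exp\{-z'Az/(2\delta_1)\}$. Given the variances, the posterior mean is $(W+\eta A)^{-1}W\bar y$, where $\eta=\delta_0/\delta_1$. The fully Bayesian estimator $\hat z$ is the posterior average of these linear smoothers. It is convenient to work with $t=1/\eta$.

Let $\lambda_1\le\dots\le\lambda_k$ be the positive eigenvalues of $W^{-1/2}AW^{-1/2}$, and put $\sigma_i=1/\lambda_i$. Let $y_i$ and $\theta_i$ be the coordinates of $W^{1/2}\bar y$ and $W^{1/2}z$ along corresponding orthonormal eigenvectors. Append $N-n$ orthonormal contrasts between replicates, for which $\theta_i=\sigma_i=0$. With $m=N-p$, this gives
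$$y=\theta+\varepsilon,\qquad \varepsilon\sim N_m(0,\delta_0I).$$
Define
$$s_i(t)=\frac{t\sigma_i}{1+t\sigma_i},\quad B_i(t)=1-s_i(t),\quad D(t)=\prod_i(1+t\sigma_i),\quad Q(t)=\sum_iB_i(t)y_i^2 .$$
Then $\hat\theta_i=E\{s_i(t)\mid y\}y_i$. The $p$ coordinates in the null space are not shrunk, so for fixed $z$
$$E\|\hat z-z\|_W^2=p\delta_0+R(\theta),\qquad R(\theta)=E|\hat\theta-\theta|^2 .$$

In § 3 we use the power priors
$$w(\delta_0,\delta_1)\propto\delta_0^{\alpha-1}\delta_1^{a-1}.\tag{1}$$
The constant prior on the variances has $\alpha=a=1$, and that on the standard deviations has $\alpha=a=\frac12$. According as $\delta_0$ is known or unknown, the posterior density of $t$ is proportional to
$$t^{a-1}D(t)^{-1/2}e^{-Q(t)/(2\delta_0)}\qquad\text{or}\qquad t^{a-1}D(t)^{-1/2}Q(t)^{-M/2},\tag{2}$$
where $M=m-2a-2\alpha$. The first is integrable exactly when $0<a<k/2$. By Theorem 3 of Speckman & Sun (2003), the second is almost surely integrable if in addition $\alpha>0$ and $M>0$.

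### 2.2. Approximation error and effective dimension

Let
$$b(t)=\sum_iB_i(t)\theta_i^2=\min_u\{\|z-u\|_W^2+\eta u'Au\},$$
$$v(t)=\sum_is_i(t)^2,\qquad \psi(t)=\sum_i[-\log\{1-s_i(t)\}-s_i(t)].$$
Thus $b$ is the penalised error of the smoother applied to noiseless data, $\delta_0v$ is the total variance of its penalised part, and $\psi=\sum_{l\ge2}l^{-1}\sum_is_i^l$ is an effective dimension. Our benchmark is
$$L=\inf_{t>0}\{b(t)+\delta_0\psi(t)\}.$$
The functions $b$ and $Q$ are nonincreasing, while $v$ and $\psi$ are increasing. From $ts_i'=s_iB_i$ we obtain
$$t\psi'=v,\quad tv'\le2v,\quad v\le2\psi,\quad v(2t)\le4v(t),\quad \psi(2t)\le4\psi(t).\tag{3}$$

### 2.3. Eigenvalues of smoothing splines

If all $m$ numbers $\sigma_i$ are equal, the two variances are not identifiable. When $\delta_0$ is unknown we exclude this in the following way.

**Condition A.** For a given $\kappa\in(0,\frac12]$ and $j=\lfloor\kappa m\rfloor$, either $j=0$ or $\sigma_{m+1-j}\le(1-\kappa)\sigma_j$.

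The condition holds whenever $N-n\ge\kappa m$. For splines no replication is needed. The smoothing spline of order $p$ with design points $0\le x_1<\dots<x_n\le1$ has
$$z'Az=\min\Big\{\int_0^1g^{(p)}(x)^2dx:\ g(x_i)=z_i\text{ for all }i\Big\},\tag{4}$$
and the minimiser depends linearly on $z$ (Wahba, 1990, Ch. 1).

**Lemma 1.** *Let $A$ be given by (4), with any design and any $r_i$.*

(i) *We have $\lambda_i\ge N^{-1}\{i/(2p)\}^{2p}$ for all $i$.*

(ii) *Condition A holds with $\kappa$ depending only on $p$.*

*Proof.* For (i), take as knots $0,1/q,\dots,(q-1)/q$ and the $q-1$ quantiles of orders $l/q$ of the design, counted with multiplicity. Each interval left after removing the knots has length at most $1/q$ and carries at most $N/q$ observations. Suppose that the minimiser $g$ in (4) and its first $p-1$ derivatives vanish at all knots. On each such interval $I$, Taylor's formula gives $g^2\le q^{1-2p}\int_I(g^{(p)})^2$. Hence $\|z\|_W^2\le Nq^{-2p}z'Az$ on a subspace of codimension at most $(2q-1)p$. Allowing for the $p$ zero eigenvalues, we find $\lambda_{2(q-1)p+1}\ge q^{2p}/N$. Now take $q=\lceil i/(2p)\rceil$.

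For (ii), let $q>2p$ be an integer to be chosen, and put $\kappa=1/\{6q(p+1)\}$. We may assume that $j\ge1$ and $N-n<\kappa N$. Divide the design into blocks of $q$ consecutive points. At least $\lfloor n/q\rfloor-\kappa N\ge N/(2q)$ complete blocks contain no replicated point, and we use only these. In each, consider the two intervals spanned by the first and by the last $p+1$ points. Let $I$ be the shorter, and let $h$ be its length.

Choose a unit vector $u$ supported on the $p+1$ points of $I$ and orthogonal to polynomials of degree less than $p$. Taylor's formula gives
$$(u'z)^2\le(p+1)h^{2p-1}\int_I(g^{(p)})^2 .$$
Also choose a smooth function that rises from zero to one across the first interval, stays at one, and falls to zero across the last. Its penalty is at most $C_ph^{1-2p}$, and its sum of squares over the design is at least $q-2p$.

Let $h_0$ be a median of the values of $h$. The vectors $u$ from blocks with $h\le h_0$ show that at least $N/(4q)$ eigenvalues are at least $h_0^{1-2p}/(p+1)$. The functions from blocks with $h\ge h_0$ have disjoint supports, and show that at least $N/(4q)$ eigenvalues, including the $p$ zeros, are at most $C_ph_0^{1-2p}/(q-2p)$. Choose $q$ so that the second level is at most half the first. Since $j+p\le N/(4q)$, we obtain $\sigma_{m+1-j}\le\sigma_{k+1-j}\le\sigma_j/2$. □

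## 3. Risk under noninformative priors

### 3.1. Known error variance

**Theorem 1.** *Suppose that $\delta_0$ is known and that $\delta_1$ has prior density $\delta_1^{a-1}$, with $0<a<k/2$. The following hold for every $A$, $W$ and $z$.*

(i) *The risk satisfies $R(\theta)=2a\delta_0+\theta'(\theta-E\hat\theta)$.*

(ii) *The function $c^{-2}\{R(c\theta)-2a\delta_0\}$ is nonnegative and nonincreasing in $c>0$.*

(iii) *For every $\tau\ge0$,*
$$R(\theta)\le b(\tau)+\delta_0\big[\psi(\tau)+4\{a\psi(\tau)\}^{1/2}+2a+\omega(\tau)\big].\tag{5}$$
*Here $\omega=0$ if $a\ge1$. If $a<1$, then $\omega(\tau)=2(1-a)\{\log(1+\tau|\sigma|)+5/a\}$, where $|\sigma|^2=\sum\sigma_i^2$.*

*Proof.* Take $\delta_0=1$ and discard the coordinates $i>k$. Let $\phi_t$ be the density of $N_k\{0,\operatorname{diag}(1+t\sigma_i)\}$, and put
$$f(y)=\int_0^\infty\phi_t(y)t^{a-1}dt,\qquad e(y)=y-\hat\theta=-\nabla\log f(y).$$
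Since $0\le B_i\le1$, the functions $\log f$, $e$ and $\operatorname{div}e$ grow at most quadratically. This justifies the differentiations under expectations below.

To prove (i), note by direct calculation that
$$\Delta\phi_t+y'\nabla\phi_t+k\phi_t=-2t\,\partial\phi_t/\partial t .$$
Multiply by $t^{a-1}$ and integrate by parts. The boundary terms vanish because $0<a<k/2$, so $\Delta f+y'\nabla f+kf=2af$. Equivalently,
$$|e|^2-\operatorname{div}e-y'e+k=2a .$$
The identities of Stein (1981) give $R=k+E(|e|^2-2\operatorname{div}e)$ and $E\operatorname{div}e=E\varepsilon'e$. Hence $R=2a+E(y-\varepsilon)'e$, which is (i).

To prove (ii), write $e_i=\hat B_iy_i$, where $\hat B_i=E\{B_i(t)\mid y\}$ is a function of $(y_1^2,\dots,y_k^2)$. All the $B_i$ decrease in $t$, so
$$\frac{\partial\hat B_i}{\partial(y_l^2)}=-\tfrac12\operatorname{cov}\{B_i(t),B_l(t)\mid y\}\le0\qquad\text{for all }i,l.$$
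If $Y\sim N(\mu,1)$ and $F$ is bounded, then $E\{YF(Y^2)\}=\mu EF\{\chi_3^2(\mu^2)\}$ (Bock, 1975). By (i), therefore,
$$c^{-2}\{R(c\theta)-2a\}=\sum_i\theta_i^2E\hat B_i(U^{(i)}).$$
The components of $U^{(i)}$ are independent chi-squared variables with noncentralities $c^2\theta_l^2$, the $i$th having three degrees of freedom and the others one. They increase stochastically with $c$, and (ii) follows.

To prove (iii), let $K(c)=-E\log f(c\theta+\varepsilon)$. Part (i) says that $cK'(c)=R(c\theta)-2a$. By (ii), $K'(c)\ge c\{R(\theta)-2a\}$ for $0<c\le1$. Integration gives
$$R(\theta)-2a\le2E\log\frac{f(\varepsilon)}{f(\theta+\varepsilon)}.\tag{6}$$
For the rest of the proof, let $t$ be drawn from the posterior distribution given the pure noise data $\varepsilon$. Restricting the integral defining $f(\theta+\varepsilon)$ to $(\tau,\infty)$, we have
$$\frac{f(\theta+\varepsilon)}{f(\varepsilon)}\ge E\Big\{\frac{\phi_{t+\tau}(\theta+\varepsilon)}{\phi_t(\varepsilon)}\Big(1+\frac\tau t\Big)^{a-1}\,\Big|\,\varepsilon\Big\}.$$
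Put $c_i=1-B_i(t+\tau)/B_i(t)=\tau\sigma_i/\{1+(t+\tau)\sigma_i\}$. By Jensen's inequality, the right-hand side of (6) is at most
$$E\sum_iB_i(t+\tau)(\theta_i^2+2\theta_i\varepsilon_i)+E\sum_i\{-\log(1-c_i)-c_iB_i(t)\varepsilon_i^2\}+2(1-a)_+E\log\Big(1+\frac\tau t\Big).\tag{7}$$
The posterior is unchanged when $\varepsilon$ changes sign, so the cross terms have mean zero. The first term of (7) is thus at most $b(\tau)$.

For the second term, use $s_i(\tau)B_i(t)\le c_i\le s_i(\tau)$ and $B_i(t)^2\ge1-2s_i(t)$. These bound it by
$$\psi(\tau)+2E\sum_is_i(\tau)\varepsilon_i\hat\theta_i(\varepsilon)\le\psi(\tau)+2\{v(\tau)R(0)\}^{1/2}.$$
Since $R(0)=2a$ and $v\le2\psi$, this proves (5) for $a\ge1$.

If $a<1$, let $t_0=1/|\sigma|$, so that $v(t)\le(t/t_0)^2$. Let $O$ be the oscillation of $\log\phi_t(\varepsilon)$ over $0\le t\le t_0$. The derivative of this function with respect to $\log t$ is $\frac12\sum(s_iB_i\varepsilon_i^2-s_i)$, and so
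$$EO\le\tfrac12\int_0^{t_0}\{v+(2v)^{1/2}\}\,t^{-1}dt<1 .$$
Comparison with the prior on $(0,t_0)$ gives $E\{\max(1,t_0/t)^{a/2}\mid\varepsilon\}\le1+2e^O\le3e^O$. By Jensen's inequality, $E\log\max(1,t_0/t)\le5/a$. Finally $1+\tau/t\le(1+\tau/t_0)\max(1,t_0/t)$, so the last term of (7) is at most $\omega(\tau)$. □

**Remark 1.** When $Az=0$, the total risk is exactly $(p+2a)\delta_0$. Thus, if the true function is a polynomial of degree less than $p$, the constant prior on $\delta_1^{1/2}$ costs exactly one degree of freedom more than polynomial regression, on any design. For $a\ge1$, equality then holds in (5) at $\tau=0$. The leading constant cannot be reduced. Indeed, suppose that only $\theta_k$ is nonzero, that $k>2a+1$ and that $\lambda_k\to\infty$. Then $\hat\theta_k\to0$, and $R(\theta)\to b(0)+2a\delta_0$ by (i).

**Remark 2.** For $A=W=I$ and $a=1$, the prior on $z$ is Stein's harmonic prior; see Morris & Lysy (2012). Part (i) is akin to a risk calculation of Hartigan (2004) for uniform priors on convex sets, and George et al. (2006) related quadratic risk to derivatives of expected log marginal densities. The quantity $b+\delta_0\log D$ appears in bounds for the cumulative logarithmic loss of a Gaussian process with fixed covariance (Seeger et al., 2008). Part (ii) is what converts a cumulative quantity into a bound on the risk of a single fit.

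### 3.2. Unknown error variance

When $\delta_0$ is unknown the monotonicity used above is lost, and the posterior may put mass near interpolation, $\eta=0$. We therefore argue directly, using a maximal inequality of the kind introduced by Kneip (1994). Write $\bar s=m^{-1}\sum s_i$ and $\bar B=1-\bar s$. Then
$$Q(t)=|\varepsilon|^2\bar B(t)+b(t)+\xi(t),\qquad \xi=2\sum_iB_i\theta_i\varepsilon_i-\sum_i(s_i-\bar s)\varepsilon_i^2 .\tag{8}$$

**Lemma 2.** *Let $\delta_0=1$ and $0<\zeta<1$. There is a random variable $Z\ge0$, with $EZ^2$ bounded in terms of $\zeta$ alone, such that for all $t$*
$$|\xi(t)|\le\zeta\{b(t)+v(t)\}+Z,\qquad \sum_is_i(t)^2\varepsilon_i^2\le2v(t)+Z .$$

*Proof.* Let $X$ be $\sum(s_i-\bar s)(\varepsilon_i^2-1)$ or $\sum s_i^2(\varepsilon_i^2-1)$, with $T=v$, or let $X=\sum B_i\theta_i\varepsilon_i$, with $T=b$. In each case $X$ is continuous on $[0,\infty]$ and vanishes at the endpoint where $T$ does. Each $s_i$ is monotone, so the squared coefficients of $X(t)-X(t')$ sum to at most $4|T(t)-T(t')|$. By the Marcinkiewicz–Zygmund inequality,
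$$E|X(t)-X(t')|^8\le C|T(t)-T(t')|^4 .$$
Kolmogorov's chaining bound, with $T$ as time, gives $E\sup_{T\le x}|X|^8\le Cx^4$. Applying Markov's inequality on $\{T\le x\}$ and on the sets $\{2^{l-1}x<T\le2^lx\}$, and summing over $l\ge1$, we obtain
$$\operatorname{pr}\{\sup(|X|-\zeta T/2)>x\}\le C(\zeta)x^{-4}.$$
Take $Z$ to be twice the sum of the three suprema. □

**Theorem 2.** *Suppose that both variances are unknown and have prior (1), with $\alpha>0$, $0<a<k/2$ and $m\ge2a+2\alpha+2$. Under Condition A there is a constant $C$, depending only on $(a,\alpha,\kappa)$, such that for every $z$*
$$R(\theta)\le C(L+\delta_0)\exp\{CL/(m\delta_0)\}.$$

The exponential factor is bounded when $L\le m\delta_0$. Beyond that range $L$ exceeds the value of $R$ for the unsmoothed data.

*Proof.* The estimator is scale equivariant, so take the true $\delta_0$ to be one. Put $\ell=L+1$ and choose $\tau>0$ with $b(\tau)+\psi(\tau)\le\ell$. Constants depend only on $(a,\alpha,\kappa)$.

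*Step 1: a crude bound.* Since $Q$ is nonincreasing, (2) gives
$$E[\{Q(t)/Q(\tau)\}^{M/2}\mid y]\le1+\frac{\int_0^\tau t^{a-1}dt}{\int_\tau^{2\tau}t^{a-1}D(t)^{-1/2}dt}\le CD(2\tau)^{1/2}.$$
Here $\log D(2\tau)\le4\ell+m$ by (3), $Q(\tau)\le2\ell+2|\varepsilon|^2$, and $M\ge\max(2,m/C)$. As $|\hat\theta-y|^2\le E\{Q(t)\mid y\}$, Jensen's inequality yields
$$|\hat\theta-\theta|^2\le Ce^{C\ell/m}(\ell+|\varepsilon|^2).\tag{9}$$
This proves the theorem when $\ell\ge c_0m$, for any fixed $c_0>0$.

From now on $\ell<c_0m$. A small constant $\zeta$ will be chosen in terms of $\kappa$, and then $c_0$ is taken small in terms of $(\zeta,a,\alpha,\kappa)$. In particular $m>1/c_0$ is large, and the index $j$ of Condition A satisfies $\kappa m/2\le j\le m/2$. By (9) and the Cauchy–Schwarz inequality, an event of probability $O(m^{-2})$ contributes $O(1)$ to the risk. Put $t_1=1/\sigma_j$, which may be infinite.

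*Step 2: the region near interpolation.* We show that
$$E\operatorname{pr}(t\ge t_1\mid y)=O(m^{-2}).\tag{10}$$
Assume that $\sigma_j>0$, and rescale $A$ so that $\sigma_j=1$; this changes neither the estimator nor $L$. Denote the variances under the posterior by $(d_0,d_1)$, and let $d=d_0+d_1$ and $V_i=d_0+d_1\sigma_i$. The posterior kernel is
$$d_0^{\alpha-1}d_1^{a-1}\prod_iV_i^{-1/2}\exp\{-y_i^2/(2V_i)\},\tag{11}$$
and the event in (10) is $F=\{d_1\ge d_0\}$. On $F$ we have $V_i\ge d$ for $j/2<i\le j$, and $V_i\le(1-\kappa/2)d$ for $i>m-j$.

Let $G$ be the set of vectors whose mean squares over these two groups both lie within $\kappa/8$ of one. Apply the chi-squared Chernoff bound to the first group if $d\ge1+\kappa/4$, and to the second otherwise. For some $c_1=c_1(\kappa)>0$, this gives
$$N\{0,\operatorname{diag}(V_i)\}(G)\le\exp\{-c_1m(1+|\log d|)\}\qquad\text{on }F.\tag{12}$$

Take $\zeta\le\min(c_1,\kappa)/8$, and let $j_0=\lceil\zeta m\rceil$, so that $2a\le j_0\le j/2$. Put
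$$t_*=\zeta/\sigma_{j_0},\qquad P=\prod_{i\le j_0}(\sigma_i/\sigma_{j_0})^{-1/2}.$$
Since $v(t_*)\ge\zeta^3m/4>2\ell\ge v(\tau)$, we have $t_*>\tau$. Outside an event of probability $O(m^{-2})$, therefore, $Q(t_*)\le(\ell^{1/2}+|\varepsilon|)^2\le(1+\zeta)m$. Integration over $1\le d_0\le1+\zeta$ and $t_*\le t\le2t_*$ then shows that the integral of (11) is at least
$$C^{-1}\sigma_{j_0}^{-a}Pe^{-m/2-2\zeta m}.\tag{13}$$

Each $|y_i|$ is stochastically larger than the modulus of a standard normal variable. We can thus couple $y$ with $u\sim N_m(0,I)$ so that $|u_i|\le|y_i|$ for all $i$. Outside an event of probability $O(m^{-2})$, we have $u\in G$ and $\sum_{i>j_0}u_i^2\ge(1-2\zeta)m$. Let $\Lambda(u)$ be the likelihood ratio of $N\{0,\operatorname{diag}(V_i)\}$ to $N(0,I)$ based on the coordinates $i>j_0$. On $F$ we have $V_i\ge d\sigma_i/2$, so the product in (11) is at most
$$(2/d)^{j_0/2}\sigma_{j_0}^{-j_0/2}P\,\Lambda(u)e^{-m/2+\zeta m}.$$
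Divide by (13), noting that $\sigma_{j_0}^{a-j_0/2}\le1$. The expectation of $1_G(u)\Lambda(u)$ is the probability in (12). Since $a,\alpha>0$, the prior induces a finite multiple of the density $d^{a+\alpha-1}$ on $d$. Apart from the exceptional events, the left-hand side of (10) is therefore at most
$$Ce^{3\zeta m}\int_0^\infty(2/x)^{j_0/2}x^{a+\alpha-1}e^{-c_1m(1+|\log x|)}dx\le Ce^{-c_1m/2}.$$
This proves (10).

*Step 3: the posterior density for $t<t_1$.* In this range $\bar B\ge\frac14$ and $s_{m+1-j}\le(1-\kappa/2)s_j$. If $\bar s\ge(1-\kappa/4)s_j$, then $|s_i-\bar s|\ge\kappa\bar s/4$ for the last $j$ indices. Otherwise the same holds for the first $j$. Since $v=\sum(s_i-\bar s)^2+m\bar s^2$, it follows that $\sum(s_i-\bar s)^2\ge4c_2v$ for some $c_2=c_2(\kappa)\in(0,1)$.

The posterior density of $\log t$ is proportional to $\pi_0q^{-M/2}$, where
$$\pi_0=t^aD^{-1/2}\bar B^{-M/2},\qquad q=Q/(|\varepsilon|^2\bar B).$$
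Let $\tilde s=\sum B_is_i/\sum B_i$, so that $0\le\tilde s\le\bar s\le v^{1/2}$. Differentiation gives
$$\frac{d\log\pi_0}{d\log t}=a-(a+\alpha)\tilde s-\frac{\sum(s_i-\bar s)^2}{2\bar B},$$
and hence
$$\tfrac12a-Cv\le\frac{d\log\pi_0}{d\log t}\le a-2c_2v .\tag{14}$$
Take $\zeta\le c_2/32$ in Lemma 2. We may assume that $m/2\le|\varepsilon|^2\le2m$ and $Z\le\zeta m$, since this fails with probability $O(m^{-2})$. By (8),
$$1+\frac b{4m}-\frac{8(\zeta v+Z)}m\le q\le1+\frac{8(2b+\zeta v+Z)}m,$$
and $8(\zeta v+Z)/m\le\frac12$. Consequently
$$e^{-8(b+\zeta v+Z)}\le q^{-M/2}\le\Big(1+\frac b{4m}\Big)^{-M/2}e^{8(\zeta v+Z)}.\tag{15}$$

*Step 4: oversmoothing.* Since $v(2\tau)\le8\ell<j/4$, we have $2\tau<t_1$. Bound the normalising constant from below by integrating over $[\tau,2\tau]$. By (3), (14) and (15), the posterior density of $\log t$ at any $t\le\tau$ is at most
$$(t/\tau)^{a/2}e^{C(\ell+Z)}\{1+b(t)/(4m)\}^{-M/2}.$$
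For $t>\tau$ we have $b(t)\le\ell$. Thus $E[\{1+b(t)/(4m)\}^{M/2}\mid y]\le e^{C(\ell+Z)}$. Jensen's inequality and $\ell+Z\le m$ now give
$$E\{b(t)\mid y\}\le C(\ell+Z).\tag{16}$$

*Step 5: undersmoothing.* Put $U=\max(8,4a/c_2)(\ell+Z)$. We claim that
$$E\{v(t)1(t<t_1)\mid y\}\le CU.\tag{17}$$
This is immediate unless $v(t_2)=U$ for some $t_2<t_1$, and then $t_2\ge2\tau$. On $[t_2/2,t_1)$ we have $v\ge U/4\ge a/c_2$, so the derivative in (14) is at most $-c_2v$.

Let $\Psi(t)=\psi(t)-\psi(t_2)$ on $[t_2,t_1)$, and let $\Psi=0$ elsewhere. By (3), $v\le U+2\Psi$ for $t<t_1$. Bound the normalising constant from below by integrating over $[t_2/2,t_2]$, where $b\le\ell$. By (15), the posterior density of $\log t$ on $[t_2,t_1)$ is at most
$$\exp\{CU-(c_2-16\zeta)\Psi\}\le\exp(CU-c_2\Psi/2).$$
There $d\Psi/d\log t=v\ge1$, so $E(e^{c_2\Psi/4}\mid y)\le e^{CU}$. Jensen's inequality gives $E(\Psi\mid y)\le CU$, and (17) follows.

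Finally, convexity and Lemma 2 give
$$|\hat\theta-\theta|^2\le E\Big\{\sum_i(s_i\varepsilon_i-B_i\theta_i)^2\,\Big|\,y\Big\}\le E(2b+4v\mid y)+2Z .$$
By (16) and (17), this is at most $C(\ell+Z)+4m\operatorname{pr}(t\ge t_1\mid y)$. Take expectations and use (10). □

### 3.3. Smoothing splines on arbitrary designs

Say that $g$ is $(\beta,H)$-Hölder if its derivative of order $l=\lceil\beta\rceil-1$ satisfies $|g^{(l)}(x)-g^{(l)}(x')|\le H|x-x'|^{\beta-l}$ on $[0,1]$.

**Corollary 1.** *Let $A$ be given by (4), with any design in $[0,1]$. Let both variances be unknown, with prior and sample size as in Theorem 2. Suppose that $z_i=g(x_i)$, where $g$ is $(\beta,H)$-Hölder, $0<\beta\le p$ and $H^2\le\delta_0N^{2\beta}$. Then*
$$N^{-1}E\|\hat z-z\|_W^2\le C\big\{H^{2/(2\beta+1)}(\delta_0/N)^{2\beta/(2\beta+1)}+\delta_0/N\big\},$$
*where $C$ depends only on $(p,\beta,a,\alpha)$.*

*Proof.* Extend $g$ beyond $[0,1]$ by its Taylor polynomials, and convolve it with a smooth compactly supported kernel of order $p$ and bandwidth $h\le1$. The result $g_h$ satisfies $|g-g_h|\le CHh^\beta$ and $|g_h^{(p)}|\le CHh^{\beta-p}$. At $\eta=Nh^{2p}$ we therefore have $b\le CNH^2h^{2\beta}$. Lemma 1(i) and comparison with an integral give $\psi\le C/h$. Choose $h^{-1}=\max\{1,(NH^2/\delta_0)^{1/(2\beta+1)}\}$. Then $L\le C\delta_0/h\le CN\delta_0$, and the result follows from Lemma 1(ii) and Theorem 2. □

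This is the minimax rate for equally spaced points. It holds here however the points are clustered or replicated. For the constant prior on the standard deviations, the sample size requirements are only $n\ge p+2$ and $N\ge p+4$.

## 4. General priors for the smoothing parameter

Corollary 1 stops at $\beta=p$, although a well-tuned spline can exploit smoothness up to $2p$, subject to boundary conditions. One might hope to close this gap with a better prior. We now allow any prior measure on $t\in[0,\infty)$, proper or not, which may depend on the design and the sample size.

**Condition B.** The posterior is almost surely proper, and one of the following holds:

(B1) $\delta_0$ is known;

(B2) $\delta_0$ is a priori independent of $t$, with density proportional to $\delta_0^{-a_0-1}e^{-b_0/\delta_0}$ for some real $a_0$ and $b_0\ge0$.

Every prior (1) has the form (B2). The next result shows that an estimator of this kind cannot smooth a large signal in the lowest frequency heavily without also removing a signal of comparable penalty in a higher frequency. Let $e_i$ denote the $i$th coordinate vector.

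**Theorem 3.** *Assume Condition B, with any $A$ and $W$. Let $2\le j\le k$, and let $h_1,h_j>0$ satisfy $h_j^2\ge16\delta_0$ and $\lambda_1h_1^2\ge4\lambda_jh_j^2$. Then*
$$\frac{R(h_1e_1)}{(j-1)\delta_0}+\frac{R(h_je_j)}{h_j^2}\ge\frac1{40}.$$

*Proof.* The class of priors is preserved by a change of scale, so take the true $\delta_0$ to be one. Use the same noise to form $y=h_1e_1+\varepsilon$ and $y^*=h_je_j+\varepsilon$, with corresponding functions $Q$ and $Q^*$. Suppose that $|\varepsilon_1|\le2$ and $|\varepsilon_j|\le2$. Then
$$Q(t)-Q^*(t)=\frac{u_1}{\lambda_1+t}-\frac{u_j}{\lambda_j+t},\qquad u_i=\lambda_i(h_i^2+2h_i\varepsilon_i).$$
Since $h_j\ge4$ and $h_1\ge8$, we have $u_1\ge\lambda_1h_1^2/2\ge2\lambda_jh_j^2\ge u_j\ge0$. It follows that $(\lambda_1+t)(Q-Q^*)$ is nonnegative and nonincreasing. On the other hand, $(\lambda_1+t)(Q^*+2b_0)$ is nondecreasing, because $\lambda_1$ is the smallest of the $\lambda_i$. Hence both $Q-Q^*$ and $(Q+2b_0)/(Q^*+2b_0)$ are nonincreasing in $t$.

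Under (B1) and (B2) respectively, the ratio of the posterior of $t$ given $y$ to that given $y^*$ is proportional to
$$e^{-(Q-Q^*)/2},\qquad\Big(\frac{Q+2b_0}{Q^*+2b_0}\Big)^{-(m/2+a_0)},$$
where $m/2+a_0>0$ by propriety. In either case the ratio is nondecreasing, whatever the prior on $t$. Thus
$$E\{s_j(t)\mid y\}\ge E\{s_j(t)\mid y^*\}.$$
If the right-hand side is at most $\frac12$, the loss at $y^*$ is at least $(h_j/2-1)^2\ge h_j^2/16$. Otherwise $E\{s_i(t)\mid y\}\ge\frac12$ for all $i\le j$, and the loss at $y$ is at least $\frac14\sum_{i=2}^j\varepsilon_i^2$.

The median of $\chi^2_\nu$ exceeds $\nu-\frac23$ (Chen & Rubin, 1986), which is at least $\nu/3$. So, with probability at least $0.4$, we have $|\varepsilon_1|\le2$, $|\varepsilon_j|\le2$ and $\sum_{i=2}^j\varepsilon_i^2\ge(j-1)/3$. Therefore
$$12R(h_1e_1)/(j-1)+16R(h_je_j)/h_j^2\ge0.4,$$
which implies the result. □

To express this in terms of rates, suppose that for some $\gamma>\frac12$ and $C_1\ge1$
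$$C_1^{-1}i^\gamma\le\lambda_i/\lambda_1\le C_1i^\gamma\quad(i=1,\dots,k),\qquad k\ge N/C_1 .\tag{18}$$
With one observation at each point, (18) holds for equally spaced splines with $\gamma=2p$ (Speckman, 1985). It also holds for the first-order intrinsic autoregression on a cubic lattice in dimension $d\le3$, with $\gamma=2/d$, as the explicit eigenvalues of the lattice Laplacian show. Utreras (1988) gives eigenvalue estimates of this form for thin-plate splines.

Define the Sobolev ellipsoids and normalised maximum risks
$$\Theta_\beta=\Big\{\theta:\sum_{i\le k}i^{2\beta}\theta_i^2\le N\delta_0\Big\},\qquad \rho_\beta=1+\sup_{\Theta_\beta}R(\theta)/\delta_0 .$$
The smallest order of $\rho_\beta$ attainable by any estimator is $N^{1/(2\beta+1)}$ (Pinsker, 1980). The order of the penalty corresponds to $\beta=\gamma/2$.

**Corollary 2.** *Assume (18).*

(i) *The estimators of Theorems 1 and 2 satisfy $\rho_\beta\le CN^{1/(2\beta+1)}$ for every $0<\beta\le\gamma/2$.*

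(ii) *Under Condition B, $\rho_\beta\,\rho_{\beta'}^{2\beta}\ge N/C$ whenever $\gamma/2\le\beta<\beta'$. Hence no sequence of such priors attains the optimal order at both $\beta$ and $\beta'$, even up to logarithmic factors.*

(iii) *For each prior satisfying Condition B, there is a nonrandom $\eta$ whose linear smoother has $\sup_{\Theta_\beta}R\le C\delta_0\rho_\beta$ simultaneously for all $\gamma/2\le\beta\le\gamma$.*

*The constants depend only on $(\beta,\gamma,C_1)$ and, in* (i), *on $(a,\alpha)$.*

*Proof.* At $t=\lambda_1J^\gamma$ we have
$$B_i\le\min\{1,C_1(i/J)^\gamma\},\qquad s_i\le\{1+C_1^{-1}(i/J)^\gamma\}^{-1}.$$
Since $\gamma>\frac12$, comparison with an integral gives $v\le2\psi\le CJ$. On $\Theta_\beta$ we have $b\le CN\delta_0J^{-2\beta}$ if $\beta\le\gamma/2$. The squared bias $\sum B_i^2\theta_i^2$ obeys the same bound if $\beta\le\gamma$.

For (i), take $J=N^{1/(2\beta+1)}$. In Theorem 1, the inequality $\tau|\sigma|\le(1+\tau\sigma_1)v(\tau)^{1/2}$ shows that $\omega\le C(1+\psi)$. In Theorem 2, Condition A holds for small $\kappa$, because either $\sigma_{m+1-j}=0$ or $\sigma_{m+1-j}/\sigma_j\le C_1^2(2\kappa)^\gamma$.

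For (ii) and (iii), let $h_1^2=N\delta_0$, $K=1+R(h_1e_1)/\delta_0$ and $j=\lceil80K\rceil+1$. The vector $h_1e_1$ lies in every $\Theta_\beta$, so
$$\rho_\beta\ge K\ge j/82\qquad(\beta>0).\tag{19}$$
We claim also that
$$\rho_\beta\ge C^{-1}Nj^{-2\beta}\qquad(\beta\ge\gamma/2).\tag{20}$$
If $j>k$, this follows from (18) and (19). Otherwise put $h_j^2=N\delta_0j^{-2\beta}/(4C_1)$, so that $h_je_j\in\Theta_\beta$ and $\lambda_1h_1^2\ge4\lambda_jh_j^2$. If $h_j^2<16\delta_0$, then (20) follows from $\rho_\beta\ge1$. If not, Theorem 3 gives $R(h_je_j)\ge h_j^2/80$, and (20) again holds.

Combining (20) with (19) at $\beta'$ gives the inequality in (ii). It excludes simultaneous optimality because $1/(2\beta+1)+2\beta/(2\beta'+1)<1$. For (iii), the linear smoother with $J=j$ has risk at most $C\delta_0(j+Nj^{-2\beta})$ on $\Theta_\beta$, and (19) and (20) apply. □

The noninformative priors thus adapt over the whole range $\beta\le\gamma/2$, and no prior satisfying Condition B can add a single further smoothness level to that range. In this sense the choice of prior is indeed not critical. By contrast, when $\delta_0$ is known, choosing $\eta$ by unbiased risk estimation attains the optimal order for all $\beta\le\gamma$ (Kneip, 1994). Table 1 shows how the results apply to four priors considered by Speckman & Sun (2003).

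**Table 1.** *Scope of the results for some noninformative priors, subject to the conditions of the theorems*

| Prior | $(\alpha,a)$ | $R(0)/\delta_0$, $\delta_0$ known | Theorem 2 | Theorem 3, $\delta_0$ unknown |
|---|---|---|---|---|
| Constant for $(\delta_0,\delta_1)$ | $(1,1)$ | 2 | applies | applies |
| Constant for $(\delta_0^{1/2},\delta_1^{1/2})$ | $(\frac12,\frac12)$ | 1 | applies | applies |
| $1/\delta_0$ | $(0,1)$ | 2 | not covered | applies if $N>n$ |
| $1/(\delta_0\delta_1^{1/2})$ | $(0,\frac12)$ | 1 | not covered | applies if $N>n$ |

All the results concern the posterior mean at the design points, and we make no claim about the coverage of credible sets. Condition B does not include every joint prior for $(\delta_0,\delta_1)$; for example, with $\delta_0$ unknown it excludes an independent proper inverse gamma prior on $\delta_1$. The proof of Theorem 1(ii) uses the fact that one parameter orders all the shrinkage factors. We do not know whether (5) has an analogue for additive models with several smoothing parameters.
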